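# Unions of Cliques: A Short Proof of the Problem Kernel for Clique Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

If the edges of a graph can be covered by $k$ cliques, and the graph has neither isolated vertices nor two vertices with the same closed neighborhood, then it has fewer than $2^k$ vertices. This bound underlies the problem kernel of Gramm, Guo, Hüffner, and Niedermeier for CLIQUE COVER. We derive it by a two-sentence count from one identity: the closed neighborhood of a non-isolated vertex is a union of cliques of the cover. The count streamlines the known argument and is not a new counting principle. The same identity proves the data reduction correct and yields fixed-parameter tractability without any twin reduction. Combined with a known type of Sperner bound, it also gives a kernel with $O(2^k/\sqrt{k})$ vertices.

## 1 Introduction

A proof of a problem kernel has two parts: the reduction rules must preserve the answer, and a reduced yes-instance must be small. For the problem of covering edges by cliques, the two parts are usually argued separately. This note obtains both from a single observation.

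Graphs are finite and simple. We write $N(v)$ for the set of neighbors of $v$ and $N[v]=N(v)\cup\{v\}$ for its closed neighborhood. Distinct vertices $u,v$ are *twins* if $N[u]=N[v]$; twins are necessarily adjacent. A *clique cover* is a family of cliques such that every edge lies within one of them.

> CLIQUE COVER
> **Input:** A graph $G=(V,E)$ with $n$ vertices and an integer $k\ge 0$.
> **Question:** Does $G$ have a clique cover of size at most $k$?

The main theoretical result of Gramm et al. [5, Theorem 3.1] is that a yes-instance has at most $2^k$ vertices once isolated vertices and twins have been eliminated (their Rules 1 and 3′). They conclude that the problem is fixed-parameter tractable with respect to $k$. The combinatorial bound goes back to Gyárfás [6]. For later expositions see Cygan et al. [1, Sect. 2.2.3] and Ullah [11, Lemma 3.2]. These proofs label each vertex by the cliques containing it, suppose that there are too many vertices, find two equal labels by the pigeonhole principle, and check that the two vertices are twins. Unless the Exponential Time Hypothesis fails, there is no kernel of size $2^{o(k)}$ [2].

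We count the closed neighborhoods themselves. This gives the full bound without labels, contradiction, or an analysis of a colliding pair (Sect. 2). Fixed-parameter tractability follows directly, with no need to justify a twin rule. In Sect. 3, the same identity gives a kernelization with two rules, where [1] uses three. It also replaces the case analysis in the correctness proof of the stronger Rule 3 of [5]. Sect. 4, which is not needed for the main theorem, shows that the two rules leave only $O(2^k/\sqrt k)$ vertices in a yes-instance.

The known proof of the size bound is already short, and the saving there is correspondingly modest. Our identity is implicit in its last step. Our count is the graph version of the folklore fact that a matrix of Boolean rank $k$ has at most $2^k$ distinct rows (see [10, Sect. 5.5]). The simplification consists in starting from this identity and using it for the size bound, the algorithm, and the correctness of the reduction alike.

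## 2 Size Bound

LEMMA 2.1. *If $\mathcal C$ is a clique cover of $G$ and $v$ is not isolated, then*
$$N[v]=\bigcup\{C\in\mathcal C : v\in C\}.$$

*Proof.* Every clique containing $v$ lies in $N[v]$. Conversely, $N[v]$ is the union of the edges at $v$, each of which lies in a member of $\mathcal C$. □

The following is the theorem of Gyárfás and of Gramm et al.

THEOREM 2.1. *A graph without isolated vertices and without twins that has a clique cover of size at most $k$ has at most $2^k-1$ vertices.*

*Proof.* By Lemma 2.1, the $n$ distinct closed neighborhoods are nonempty unions of cliques of the cover. There are at most $2^k-1$ such unions. □

This is Theorem 3.1 of [5] at full strength, because an instance reduced with respect to their Rules 1 and 3′ has neither isolated vertices nor twins.[^1] The bound is attained for every $k\ge2$. Take the nonempty subsets of $\{1,\dots,k\}$ as vertices and join two of them if they intersect. For each $i$ the sets containing $i$ form a clique, and these $k$ cliques cover all edges. The graph is connected. It has no twins, since $\{i\}\in N[A]$ iff $i\in A$.

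[^1]: The rules of [5] mark edges as covered. Rule 3′ marks all edges at one vertex, and Rule 1 then deletes that vertex. Hence no marks remain when a CLIQUE COVER instance is reduced with these two rules. For arbitrary premarked edges no bound of this kind holds: consider two large cliques joined by a marked perfect matching, with $k=2$.

The count of neighborhoods is valid even when twins are present. So Corollary 3.1 of [5] can be proved without removing them.

COROLLARY 2.1. CLIQUE COVER *can be solved in $2^{k2^k}\cdot n^{O(1)}$ time. In particular, it is fixed-parameter tractable with respect to $k$.*

*Proof.* Discard isolated vertices, and accept if nothing remains. Reject if there are at least $2^k$ distinct closed neighborhoods, which is correct by Lemma 2.1. The cliques of a cover may be taken to be maximal, and a maximal clique $C$ equals $\bigcap_{v\in C}N[v]$. There are at most $2^{2^k-1}$ intersections of closed neighborhoods. Test for every $k$-tuple of them whether it is a clique cover. □

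## 3 Data Reduction

To turn Theorem 2.1 into a kernel, we need rules that remove isolated vertices and twins. A rule is *correct* if it preserves the answer. We reject whenever $k$ becomes negative.

RULE A. *If a vertex has degree $d\le1$, delete it and decrease $k$ by $d$.*

LEMMA 3.1. *Rule A is correct.*

*Proof.* An isolated vertex affects no edge. The edge at a vertex of degree one lies in exactly one clique, and this clique covers no other edge. □

RULE B. *If Rule A does not apply and $N[v]=\bigcup_{p\in P}N[p]$ for a vertex $v$ and a set $P\subseteq V\setminus\{v\}$, delete $v$.*

Twins are the case $|P|=1$. Rule B restates the "prisoner–exit" Rule 3 of [5] for graphs without marked edges. The prisoners of $v$ are the vertices $p\ne v$ with $N[p]\subseteq N[v]$. That rule asks that there be a prisoner and that every other neighbor of $v$ be a prisoner or adjacent to one. This says precisely that the closed neighborhoods of the prisoners have union $N[v]$. The condition also parallels the removal of reducible rows in formal concept analysis [4].

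LEMMA 3.2. *Rule B is correct.*

*Proof.* Deleting $v$ from all cliques turns a cover of $G$ into a cover of $G-v$. Conversely, let $\mathcal C$ be a cover of $G-v$. This graph has no isolated vertex, since Rule A does not apply to $G$. By Lemma 2.1, the set
$$N(v)=\bigcup_{p\in P}N_{G-v}[p]$$
is therefore a union of cliques of $\mathcal C$. Adding $v$ to these cliques gives a cover of $G$. □

THEOREM 3.1. *In $O(n^4)$ time, one can either correctly reject $(G,k)$ or compute an equivalent instance $(G',k')$ with $k'\le k$ and fewer than $2^{k'}$ vertices.*

*Proof.* To test Rule B at $v$, it suffices to take for $P$ all $p\ne v$ with $N[p]\subseteq N[v]$. This takes $O(n^2)$ time per vertex. Each application of a rule deletes a vertex, so exhaustive application takes $O(n^4)$ time. The resulting graph has neither isolated vertices nor twins. By Theorem 2.1, we may reject if it has at least $2^{k'}$ vertices. □

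## 4 Improved Problem Kernel

Gramm et al. [5, Sect. 6] ask for a better bound on the kernel size. The formulation of Rule B by unions gives one, since it makes the vertices of a reduced graph correspond to a union-free set family. The asymptotic bound needed for such families follows from a theorem of Kleitman [8]; see also Loo [7] on families in which no member is a union of others. To stay self-contained, we give a direct argument modeled on Lubell's proof of Sperner's theorem [9].

THEOREM 4.1. *Let $G$ be reduced with respect to Rules A and B, and suppose that $G$ has a clique cover of size at most $k$. Then for every integer $t$ with $1\le t\le k$,*
$$n\le \frac{\lceil k/2\rceil}{t}\binom{k}{\lfloor k/2\rfloor}+\sum_{s=1}^{t-1}\binom ks. \tag{1}$$
*Consequently, $n\le(1+o(1))\binom{k}{\lfloor k/2\rfloor}$ as $k\to\infty$.*

*Proof.* Let $C_1,\dots,C_k$ be a cover, padded with empty cliques if necessary, and put $S_v=\{i: v\in C_i\}$. By Lemma 2.1, $S_v\neq\emptyset$ and $N[v]=\bigcup_{i\in S_v}C_i$. If $S_v$ were a union of sets $S_u$ with $u\ne v$, then $N[v]$ would be the union of the corresponding sets $N[u]$, and Rule B would apply. Hence there is an index $i_v\in S_v$ that lies in no $S_u$ with $u\ne v$ and $S_u\subseteq S_v$. In particular, the sets $S_v$ are distinct, so the sum in (1) bounds the number of vertices with $|S_v|<t$.

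Order $\{1,\dots,k\}$ uniformly at random. For a vertex $v$ with $s=|S_v|\ge t$, let $E_v$ be the event that the first $s$ elements form $S_v$ and that $i_v$ is among the first $t$. These events are pairwise disjoint. Indeed, if $E_u$ and $E_v$ both occur with $u\ne v$ and $|S_u|\le|S_v|$, then $i_v\in S_u\subseteq S_v$, contrary to the choice of $i_v$. Moreover,
$$\Pr[E_v]=\frac{t}{s\binom ks}\ge\frac{t}{\lceil k/2\rceil\binom{k}{\lfloor k/2\rfloor}},$$
because $s\binom ks=k\binom{k-1}{s-1}$ is largest at $s=\lceil k/2\rceil$. The probabilities sum to at most one, which proves (1).

For large $k$, choose $t=\lceil k/2-\sqrt{k\ln k}\,\rceil$. Then $\lceil k/2\rceil/t=1+o(1)$. Hoeffding's inequality [3] gives $\sum_{s\le k/2-a}\binom ks\le 2^ke^{-2a^2/k}$ for $a>0$, so the sum in (1) is at most $2^k/k^2$. This is negligible compared with $\binom{k}{\lfloor k/2\rfloor}\ge 2^k/(k+1)$. □

COROLLARY 4.1. CLIQUE COVER *has a problem kernel with $(1+o(1))\binom{k}{\lfloor k/2\rfloor}=O(2^k/\sqrt k)$ vertices.*

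*Proof.* Instances with $k=0$ or $k\ge|E|$ are trivial. Otherwise, apply Rules A and B exhaustively. Reject if the remaining graph violates (1) for the original $k$ and some $t$. This is correct because the rules never increase the parameter. □

Theorem 4.1 is asymptotically tight. For $k\ge4$ and $r=\lfloor k/2\rfloor$, take the $r$-element subsets of $\{1,\dots,k\}$ as vertices and join two of them if they intersect. As before, $k$ cliques cover all edges. Every degree is at least $r(k-r)\ge4$. For distinct vertices $A$ and $B$, some $r$-element set is disjoint from $A$ and meets $B$, so $N[B]\not\subseteq N[A]$. Thus neither rule applies to this graph on $\binom kr$ vertices.

## 5 Outlook

The last example shows that Rules A and B alone cannot give a kernel with $o(2^k/\sqrt k)$ vertices. The lower bound of [2] does not exclude a kernel with $O(c^k)$ vertices for some $c<2$. Obtaining one would require further rules, and we leave this open.

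## References

[1] M. Cygan, F. V. Fomin, Ł. Kowalik, D. Lokshtanov, D. Marx, M. Pilipczuk, M. Pilipczuk, and S. Saurabh. *Parameterized Algorithms*. Springer, 2015.

[2] M. Cygan, M. Pilipczuk, and M. Pilipczuk. Known algorithms for Edge Clique Cover are probably optimal. *SIAM Journal on Computing*, 45(1):67–83, 2016. arXiv:1203.1754.

[3] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

[4] B. Ganter and R. Wille. *Formal Concept Analysis: Mathematical Foundations*. Springer, 1999.

[5] J. Gramm, J. Guo, F. Hüffner, and R. Niedermeier. Data reduction, exact, and heuristic algorithms for clique cover. In *Proc. 8th ALENEX*. SIAM, 2006.

[6] A. Gyárfás. A simple lower bound on edge coverings by cliques. *Discrete Mathematics*, 85:103–104, 1990.

[7] A. Loo. Union-free families of subsets. arXiv:1511.00170, 2015.

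[8] D. J. Kleitman. Extremal properties of collections of subsets containing no two sets and their union. *Journal of Combinatorial Theory, Series A*, 20:390–392, 1976.

[9] D. Lubell. A short proof of Sperner's lemma. *Journal of Combinatorial Theory*, 1:299, 1966.

[10] M. Parnas. Mathematical and computational perspectives on the Boolean and binary rank and their relation to the real rank. arXiv:2601.13900, 2026.

[11] A. Ullah. Computing clique cover with structural parameterization. arXiv:2208.12438, 2022.
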